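\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\bpas}{\ruleset{by-player-anywhere-same}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\val}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{$2^3$ Games on Read-Once Formulas:\\ Seven Are in P and One Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burke defined eight games in which two players assign the variables of a Boolean formula. Six are \cclass{PSPACE}-complete. We determine how much of this hardness survives when no variable may appear twice. Seven of the games are then in \cclass{P}. In the eighth, \bpas, one player assigns only true, the other assigns only false, and neither may falsify the formula. We prove that it remains \cclass{PSPACE}-complete, even on read-once AND--OR--AND formulas in which every OR has at most three inputs. Unless $\cclass{P}=\cclass{PSPACE}$, neither three can be lowered: the game is in \cclass{P} on read-once formulas of depth two, and on read-once AND--OR--AND formulas in which every OR has at most two inputs. It is also in \cclass{P} on read-once formulas without negations.
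\end{abstract}

\section{Introduction}

\subsection{Combinatorial Game Theory}

We use only elementary facts about games in which a player with no move loses; see \cite{WW}. The players are True (Left, she) and False (Right, he). A position of positive value is a win for True whoever starts, and one of negative value is a win for False. A single move available to both players has value $*$, and $k\cdot *$ is a sum of $k$ such stars. Since $*+*=0$, only the parity of $k$ matters. A nonzero integer keeps its sign when a star is added.

\subsection{Quantified Boolean Formula Games}

In each of Burke's rulesets \cite{Burke}, a position has a formula and a list of variables, and a move assigns one unassigned variable. Three toggles determine the rest.
\begin{itemize}
\item \textbf{either / by player}: A player may use either value, or only the value that is their name.
\item \textbf{local / anywhere}: Variables are assigned in the listed order, or in any order.
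\item \textbf{different / same}: With different goals, the final value of the formula names the winner. With the same goal, it is illegal to make the formula blatantly false, and a player with no legal move loses.
\end{itemize}
We push all negations down to the variables, which changes none of the games. A literal is then \emph{blatantly false} when it has been made false, an AND when some input is blatantly false, and an OR when all its inputs are.

The two \ruleset{by-player-local} games offer no choices and are in \cclass{P}. The other six, which include ordinary \ruleset{QBF}, are \cclass{PSPACE}-complete \cite{Burke}.

\subsection{Restricted Formulas}

Burke asked which restrictions on the formula preserve hardness. Later work has mostly limited the clause width or the incidence graph. Improving on Schaefer \cite{Schaefer}, Rahman and Watson \cite{RW} proved \ruleset{either-anywhere-different} hard on 5CNF. Galliot's theorem on Maker--Breaker games \cite{Galliot} makes both \ruleset{anywhere-different} games hard on positive 4CNF with a bounded number of occurrences per variable. The hardness of planar \ruleset{Snort} \cite{BH} carries over to \bpas{} through Burke's reduction.

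All of these constructions connect their gadgets through repeated variables. We forbid repetition altogether. A formula is \emph{read-once} if each variable occurs in it at most once. Satisfiability and \ruleset{QBF} are trivial on such formulas, and we know of no earlier hardness result on them for any of the eight games. Our main result, Theorem~\ref{thm:main}, is that \bpas{} is \cclass{PSPACE}-complete on read-once formulas of depth three.

\subsection{Sums of Small Games}

With the same goal and play anywhere, a conjunction of formulas on disjoint variables is a sum of games. The closest earlier work is therefore on the hardness of sums, by Morris \cite{Morris}, Yedwab \cite{Yedwab} and Moews \cite{Moews}, which Wolfe \cite{Wolfe} applied to Go endgames. Our overall plan comes from that work: very hot components are played first, and they determine which switches remain for a greedy endgame.

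To our knowledge, those reductions use deep game trees or exponentially large numbers. Our formulas have depth three, and a conjunction of literals with value $w$ needs at least $|w|$ variables. We therefore build a hard game with polynomially bounded numbers (Section~\ref{sec:alt}) and realize it with read-once formulas (Section~\ref{sec:main}).

\section{Read-Once Formulas}

\subsection{Terms and Blocks}
\label{sec:terms}

A \emph{term} is an AND of literals, and a \emph{block} is an OR of terms. A term is \emph{live} until one of its literals is made false, which \emph{kills} it. It is \emph{satisfied} when all its literals are true. A live term has \emph{type} $(a,b)$ if it has $a$ unassigned positive literals and $b$ unassigned negative literals. Its \emph{weight} is $a-b$, which has the same parity as its \emph{size} $a+b$.

Consider \bpas{} on a read-once conjunction of blocks. True kills a term by playing one of its negative literals, and \emph{shortens} it by playing a positive one. For False the signs are reversed. The only illegal moves are those that kill the last live term of a block.

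An unassigned variable in no live term is \emph{free}, and has value $*$. A block with exactly one live term is \emph{settled}, and that term is its \emph{survivor}. A survivor of type $(a,b)$ reserves $a$ moves for True and $b$ for False. Thus, once every block is settled, the position equals the total weight of the survivors plus some stars.

\subsection{Sample Game}

Here is a play on
$(x_0\wedge x_1\wedge\overline{x_2})\vee(x_3\wedge x_4\wedge x_5\wedge x_6\wedge\overline{x_7})$.
\begin{itemize}
\item True plays $x_2$, killing the first term. The survivor has weight $3$.
\item False and True take the free variables $x_0$ and $x_1$.
\item False plays $x_7$ and True plays $x_3$.
\item Only $x_4\wedge x_5\wedge x_6$ remains. The formula is satisfiable, but False has no legal move and loses.
\end{itemize}

\subsection{The Rulesets Categorized}

Table~\ref{table:main} lists our results for read-once formulas. Every game ends after at most one move per variable, so all are in \cclass{PSPACE}.

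\begin{table}[h]
\centering
\begin{tabular}{|c|c|c||c|c|}
\hline
Boolean choice & location & goal & section & read-once complexity\\ \hline\hline
by player & local & same & \ref{sec:seven} & In \cclass{P}\\ \hline
by player & local & different & \ref{sec:seven} & In \cclass{P}\\ \hline
by player & anywhere & same & \ref{sec:main} & \cclass{PSPACE}-complete\\ \hline
by player & anywhere & different & \ref{sec:seven} & In \cclass{P}\\ \hline
either & local & same & \ref{sec:seven} & In \cclass{P}\\ \hline
either & local & different & \ref{sec:seven} & In \cclass{P}\\ \hline
either & anywhere & same & \ref{sec:seven} & In \cclass{P}\\ \hline
either & anywhere & different & \ref{sec:seven} & In \cclass{P}\\ \hline
\end{tabular}
\caption{The eight rulesets on read-once formulas}
\label{table:main}
\end{table}

\section{Seven Easy Rulesets}
\label{sec:seven}

Two of the easy cases follow from a theorem of Johnson. A \emph{Boolean well-tempered game} is a finite game that ends with score $0$ or $1$, in which both players have moves until it ends, and in which all complete sequences of moves have the same parity of length. One player maximizes the score and the other minimizes it. In $G\wedge H$ and $G\vee H$, each move is made in one of $G$ and $H$, and the two final scores are combined by the connective.

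Johnson \cite[Theorem 4.1 and Section 7]{Johnson} divides these games into seventy classes. The class of a game determines its optimal score for either starting player, and the classes of $G$ and $H$ determine those of $G\wedge H$ and $G\vee H$.

\begin{theorem}[Seven rulesets in \cclass{P}]
On read-once formulas of any depth, every ruleset other than \bpas{} is in \cclass{P}.
\end{theorem}

\begin{proof}
The \ruleset{by-player-local} games can be simulated directly.

By induction on the formula, a read-once formula that is not blatantly false has a satisfying extension. In the \ruleset{either} games with the same goal, every unassigned variable therefore has a legal value. Parity decides the winner, as in Burke's remark about forbidding contradictions \cite[Section 2.3.1]{Burke}.

In \ruleset{either-local-different}, the formula is monotone in its literals. It is optimal for True to make her literals true and for False to make his false.

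The two \ruleset{anywhere-different} games are built by $\wedge$ and $\vee$ from constants and one-move Boolean games. An unused variable is a conjoined one-move game whose score is always $1$. Two fixed $70\times70$ tables compute the class of the position from the leaves upward.
\end{proof}

\section{Alternating Sum}
\label{sec:alt}

Our reduction passes through an intermediate ruleset. For a multiset $T$ of nonnegative integers $t_1\ge t_2\ge\cdots$, put $\alt(T)=t_1-t_2+t_3-\cdots$. If $n_k$ members of $T$ are at least $k$, then
\begin{equation}\label{eq:alt}
\alt(T)=\sum_{k\ge1}\ \sum_{i=1}^{n_k}(-1)^{i-1}=\sum_{k\ge1}(n_k\bmod 2).
\end{equation}

\begin{definition}[\ruleset{Alternating Sum}]
An instance consists of pairs $(p_1,q_1),\dots,(p_n,q_n)$, with $n\ge2$ even, and a threshold $\theta$. All numbers are nonnegative integers written in unary. On turn $i$, a player selects $p_i$ or $q_i$. Max takes the odd turns and Min the even turns. Max wins if the selected multiset $T$ has $\alt(T)>\theta$, and Min wins otherwise.
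\end{definition}

\subsection{Sample Game}

Take the pairs $(5,2),(4,1),(3,0),(3,1)$ and $\theta=2$. If the players select $5,4,0,1$, the alternating sum is $5-4+1-0=2$, and Min wins.

\subsection{\cclass{PSPACE}-completeness}

\begin{lemma}[\ruleset{Alternating Sum}]\label{lem:alt}
\ruleset{Alternating Sum} is \cclass{PSPACE}-complete.
\end{lemma}

\begin{proof}
The game lasts $n$ moves, so it is in \cclass{PSPACE}. We reduce from \ruleset{QBF} with three literals per clause \cite{SM}. Min will be the existential player.

Picture a row of coins in which coin $k$ shows heads exactly when $n_k$ is odd. By \eqref{eq:alt}, $\alt(T)$ is the number of heads. Let the \emph{gap bit} $g_k$ be the parity of the number of times $k$ is selected. Coins $k$ and $k+1$ differ exactly when $g_k=1$.

\emph{Window} $w$ consists of coins $6w-5,\dots,6w$. It is \emph{balanced} if it shows three heads. This depends only on its five inner gap bits $g_{6w-5},\dots,g_{6w-1}$. We specify two kinds of windows by these bits.
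\begin{itemize}
\item A \emph{copy window} has bits $(x,\ 0,\ 1\oplus y,\ z,\ 0)$. Write its coins as $s_1,\dots,s_6\in\{\pm1\}$. Their sum is $s_1+s_4+2(s_2+s_5)$, which vanishes exactly when $s_4=-s_1$ and $s_5=-s_2$. So the window is balanced exactly when $x=y=z$.
\item A \emph{clause window} for $\ell_1\vee\ell_2\vee\ell_3$ has bits $(\ell_1,\ \ell_1\oplus\ell_2,\ \ell_2\oplus\ell_3,\ u,\ u')$, with $u,u'$ new variables. For $j\le3$, coin $j+1$ differs from coin $1$ exactly when $\ell_j$ is true. The bits $u,u'$ set the last two coins freely. So the window can be balanced exactly when its first four coins are not all alike, that is, when the clause is true.
\end{itemize}

Make a clause window for each clause. Suppose an original variable $x$ is written $r$ times in these windows. Replace the occurrences by new variables $y_1,\dots,y_r$, keeping their signs. Add copy windows on $(z_{j-1},y_j,z_j)$ for $1\le j\le r$, where $z_0=x$ and $z_1,\dots,z_r$ are new. Discard variables that occur nowhere, and let $N$ be the number of windows.

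Every variable is now written in one or two gaps, once in each. An assignment of the original variables satisfies all clauses exactly when it extends to one that balances all windows.

The list of pairs has three parts.
\begin{enumerate}
\item A variable $v$ written in gaps $p$ and $q$ gets the pair $(p,q)$, where $q=0$ if there is only one gap. Selecting $p$ means $v=1$. The original variables come first, in quantifier order, with the universal ones given to Max and the existential ones to Min. The new variables follow and are given to Min.
\item The pair of $v$ contributes $v$ to $g_p$ and, if $q\ne0$, contributes $1\oplus v$ to $g_q$. So each inner gap bit $g_k$ equals its specified expression up to a constant. Where the constant is wrong, add the pair $(k,k)$.
\item For each window $w$, give Max the pair $(6w-6,6w)$.
\end{enumerate}
Insert pairs $(0,0)$ so that each pair falls to its owner and the length is even. Set $\theta=3N$. No number exceeds $6N$, so the instance has polynomial size in unary.

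The third part affects no inner gap bit. Selecting $6w$ instead of $6w-6$ turns over the coins of window $w$ and no others. If all windows are balanced, there are $3N$ heads whatever Max does in this part. Otherwise Max can obtain at least three heads in every window and more in one. Hence Min wins exactly when the quantified formula is true.
\end{proof}

\section{By-Player-Anywhere-Same}
\label{sec:main}

\begin{theorem}[Read-once \cclass{PSPACE}-completeness]\label{thm:main}
\bpas{} is \cclass{PSPACE}-complete on read-once conjunctions of blocks with at most three terms each. This holds even if every variable occurs exactly once, all variables start unassigned, and True moves first.
\end{theorem}

We reduce from \ruleset{Alternating Sum}, with True as Max and False as Min. Each pair becomes two equally urgent blocks. The players are meant to take one each, and the number in True's block is the one selected. A third, slightly less urgent block passes the next choice to the other player.

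\subsection{The Formula}

Let $m=3n$. For $1\le i\le n$, put
\[
t_{3i-2}=p_i,\qquad t_{3i-1}=q_i,\qquad t_{3i}=0 .
\]
Call $r\in\{1,\dots,m\}$ a \emph{cut} if $r\not\equiv1\pmod 3$. Define
\[
H=1+\theta+\sum_{j=1}^m t_j,\qquad
h_j=H\cdot\bigl|\{\text{cuts } r: r\ge j\}\bigr|,\qquad
A=\sum_{j=1}^m(-1)^{j-1}h_j .
\]
We call $h_j$ the \emph{heat} of block $j$. The heat drops by $H$ after each cut, and $h_{3i-2}=h_{3i-1}$. In particular $A\ge0$ and $h_j\ge H>t_j$.

Put $c=h_1+1$ and $K=4m$. Block $j$ is the OR of three terms on new variables.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
term & positive literals & negative literals & nominal weight\\ \hline
low & $K(c-h_j)$ & $1$ & $K(c-h_j)$\\
middle & $K(c+h_j-t_j)+K$ & $K$ & $K(c+h_j-t_j)$\\
high & $K(c+h_j+t_j)+K$ & $K$ & $K(c+h_j+t_j)$\\ \hline
\end{tabular}
\end{center}
The formula is the AND of these $m$ blocks and an \emph{offset} term of
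\[
D=K(mc+A+\theta)+K/2
\]
new negative literals. It is read-once. It has polynomial size because the input numbers are in unary.

\subsection{Proper Moves}

The first move on a variable of a block \emph{opens} it. We define a \emph{proper move} in an unsettled block as follows.
\begin{itemize}
\item True kills the lowest live term that has an unassigned negative literal.
\item False, if the block is unopened, plays the single negative literal of the low term. This \emph{locks} the term: True can never kill it. In an opened block, False kills the highest live term.
\end{itemize}
A player \emph{plays properly} by making a proper move on every turn until all blocks are settled.

Such a player makes at most three proper moves per block. So whenever one is due, the opponent has made at most $3m<K$ moves. Every term starts with at least $K$ positive literals, and the middle and high terms start with $K$ negative ones. Hence a proper move is available, and legal, in every unsettled block. If the opponent runs out of moves before all blocks are settled, the proper player has won, and we ignore that case.

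Settling a block takes at least two moves. Set $\sigma_j=1$ if True opens block $j$, and $\sigma_j=-1$ if False does. If True opens it, set $\rho_j=1$ or $-1$ according as True or False makes the second move in it. If False opens it, set $\rho_j=0$. Improper moves count in these definitions too. The \emph{score} of the play is
\[
S=\sum_{j=1}^m(\sigma_jh_j+\rho_jt_j).
\]

\begin{lemma}[The score decides]\label{lem:score}
If True plays properly and $S>A+\theta$, then she reaches a winning position. If False plays properly and $S\le A+\theta$, then he does.
\end{lemma}

\begin{proof}
Suppose True plays properly. If she opens a block, she kills its low term. If she also makes the second move, she kills its middle term. So the survivor of block $j$ has nominal weight at least $K(c+\sigma_jh_j+\rho_jt_j)$.

She never shortens a term, and shortening by False raises the weight. Each survivor thus has weight at least its nominal weight minus one, and the offset has weight at least $-D$. When all blocks are settled, the total weight is at least
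\[
K(mc+S)-m-D\ \ge\ K/2-m\ >\ 0 .
\]

Suppose False plays properly. If he opens a block, he locks the low term. He never kills that term himself, so it survives. If True opens the block and he makes the second move, the high term is dead after that move. So the survivor has nominal weight at most $K(c+\sigma_jh_j+\rho_jt_j)$.

His only shortening moves are locks, so no weight exceeds its nominal weight, and the offset still has weight $-D$. The total is at most $K(mc+S)-D\le-K/2<0$.

In both cases Section~\ref{sec:terms} gives the winner.
\end{proof}

\subsection{\cclass{PSPACE}-completeness}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be the player who has a winning strategy in the \ruleset{Alternating Sum} instance. We show that $W$ wins on the formula. Note that turn $3i-2$ of the formula game belongs to the owner of pair $i$.

\emph{The strategy.} $W$ plays properly and chooses the block by the first rule that applies.
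\begin{enumerate}
\item Open an unopened block of greatest heat.
\item Among the blocks that have received exactly one move, made by True, play in one with greatest $t_j$.
\item Play in any unsettled block.
\end{enumerate}
Ties are broken arbitrarily, with one exception. Suppose it is $W$'s turn $3i-2$, the earlier moves opened exactly blocks $1,\dots,3i-3$, and for each $i'<i$ True opened exactly one of blocks $3i'-2$ and $3i'-1$. Regard the number $t_j$ of that block as selected from pair $i'$. Then $W$ asks the winning strategy which member of pair $i$ to select. If $W$ is True, she opens the block of that member. If $W$ is False, he opens the block of the other member.

\emph{The openings.} For $r$ a cut or $r=0$, put
\[
d_r=\sum_{j\le r}\bigl(\sigma_j-(-1)^{j-1}\bigr),
\qquad\text{so that}\qquad
\sum_{j=1}^m\sigma_jh_j=A+H\sum_{\text{cuts }r}d_r .
\]
Before each of the first $r$ turns, some block among the first $r$ is unopened. These blocks are hotter than all later ones. So $W$ opens at least as many of them as $W$ has turns among the first $r$. Hence every $d_r$ is nonnegative if $W$ is True, and nonpositive if $W$ is False.

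Suppose some $d_r$ is nonzero. If $W$ is True, then $S\ge A+H-\sum_jt_j>A+\theta$. If $W$ is False, then $S\le A-H+\sum_jt_j<A$. Either way $W$ wins by Lemma~\ref{lem:score}.

So assume that every $d_r$ is zero. This has two consequences.
\begin{itemize}
\item[(a)] Since $d_{3i-3}=d_{3i-1}$, True opens exactly one of blocks $3i-2$ and $3i-1$. The play thus selects one number from each pair. Let $T$ be the selected multiset.
\item[(b)] If $r$ is a cut or zero, and turn $r+1$ belongs to $W$, then the first $r$ moves open exactly blocks $1,\dots,r$. Otherwise one of those blocks would still be unopened, $W$ would open an extra one on turn $r+1$, and $d_r$ would be nonzero.
\end{itemize}
By (a), and (b) with $r=3i-3$, the tie-breaking exception applies at every pair owned by $W$. The selections therefore follow $W$'s winning strategy. So $\alt(T)>\theta$ if $W$ is True, and $\alt(T)\le\theta$ if $W$ is False.

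\emph{The second moves.} Recall that $m$ is even. If $W$ is True, apply (b) with $r=m$. If $W$ is False, apply it with $r=m-1$; he then opens block $m$. In both cases every block has received exactly one move after turn $m$, and True moves next. The numbers $t_j$ of the blocks she opened are the members of $T$ and some zeros.

Fix $k\ge1$ and consider the $n_k$ blocks opened by True with $t_j\ge k$. By rule 2, each of $W$'s moves during the next $n_k$ turns is the second move in one of them. So if $W$ is True she makes at least $\lceil n_k/2\rceil$ of these second moves, and if $W$ is False he makes at least $\lfloor n_k/2\rfloor$. The sum of $\rho_j$ over these blocks is at least $n_k\bmod2$ in the first case, and at most $n_k\bmod 2$ in the second.

Summing over $k$ and using \eqref{eq:alt} gives
\[
\begin{aligned}
S&\ge A+\alt(T)>A+\theta &&\text{if $W$ is True,}\\
S&\le A+\alt(T)\le A+\theta &&\text{if $W$ is False.}
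\end{aligned}
\]
By Lemma~\ref{lem:score}, $W$ wins. Lemma~\ref{lem:alt} completes the proof.
\end{proof}

\section{By-Player-Anywhere-Same on Simpler Formulas}

The construction uses three terms per block, depth three, and negations. Removing any one of these makes the game easy.

\subsection{Two Terms per Block}

For an integer $x$, write $[x]=x+|x|\cdot *$. This is strictly increasing in $x$, and $\{[x]\mid[x]\}=[x]+*$. So for integers $\tau\ge\varphi$ the \emph{switch} $\{[\tau]\mid[\varphi]\}$ satisfies
\begin{equation}\label{eq:switch}
[\varphi]+*\ \le\ \{[\tau]\mid[\varphi]\}\ \le\ [\tau]+* .
\end{equation}
In the sum of this switch and a star, \eqref{eq:switch} shows that the moves on the star are dominated. Adding a star to the switch is thus the same as adding one to both of its options.

\begin{lemma}[Two-term values]\label{lem:two}
Let $B$ be a read-once block of two nonempty terms, of weights $v\le w$, on $n$ unassigned variables. Then $B=\{[\tau]\mid[\varphi]\}+(n-1)\cdot*$, with $\tau$ and $\varphi$ as follows.
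\begin{enumerate}
\item If a term of weight $v$ has no negative literal, then $\tau=\varphi=v$. The exception is that $\tau=\varphi=v-1$ when both terms have type $(v,0)$ and $v$ is odd.
\item If a term of weight $w$ has no positive literal, then $\tau=\varphi=w$. The exception is that $\tau=\varphi=w+1$ when both terms have type $(0,-w)$ and $w$ is odd.
\item Otherwise $\tau=w$ and $\varphi=v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\val{x}=[x]+(n-1)\cdot*$. We prove $B=\{\val{\tau}\mid\val{\varphi}\}$ by induction on $n$, counting freed variables as part of each option. A kill that leaves a survivor of weight $u$ gives $\val{u}$. Satisfying a term gives $\val{0}$. Any other move gives a two-term block with parameters $\tau',\varphi'$. By induction and \eqref{eq:switch}, its value lies between $\val{\varphi'}$ and $\val{\tau'}$.

In case 3, True can kill a term of weight $v$ to obtain $\val{w}$, and she has nothing better. Indeed, a term she can satisfy has weight $1$, so then $w>0$. After any other shortening, $\tau'$ is at most the larger new weight or, in the exception of case 2, equals the old weight of the shortened term. Symmetrically, False's best option is $\val{v}$.

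In case 1, let the types be $(v,0)$ and $(a,b)$. False obtains $\val{w}$ by killing the first term, and $\val{v}$ by any move in the second. His best option is $\val{v}$.

True obtains $\val{v-1}$ by moving in the first term. Her moves in the second give at most $\val{v}$. If $b\ge1$, she obtains $\val{v}$ by killing it. If $b=0$, shortening it gives $\val{v}$, except when $w=v$, or when $w=v+1$ with $v$ odd. In those situations it gives $\val{v-1}$, and we compute $B$ directly.
\begin{itemize}
\item If $w=v$ is even, or $w=v+1$ with $v$ odd, then $B=\{v-1\mid v+*\}=v=\{\val{v}\mid\val{v}\}$.
\item If $w=v$ is odd, then $B=\{(v-1)+*\mid v\}=v-1=\{\val{v-1}\mid\val{v-1}\}$.
\end{itemize}
Case 2 is symmetric.
\end{proof}

\begin{theorem}[Two terms]\label{thm:two}
\bpas{} is in \cclass{P} on read-once conjunctions of blocks with at most two terms each.
\end{theorem}

\begin{proof}
A satisfied block is a sum of stars. A survivor of weight $u$ equals $\{[u]\mid[u]\}$ up to a star. With Lemma~\ref{lem:two}, we can therefore write the position in polynomial time as
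\[
\sum_{j=1}^s\{[\tau_j]\mid[\varphi_j]\}+k\cdot* .
\]
Let the players, starting with the one to move, take the switches in nonincreasing order of $\tau_j-\varphi_j$. Let $S$ be the sum of the chosen integers $\tau_j$ or $\varphi_j$. We claim that True wins if $S>0$, that False wins if $S<0$, and that for $S=0$ the first player wins exactly when $s+k$ is odd.

By symmetry, suppose the claimed winner is True. She takes a switch of greatest difference while any remains. For each $d\ge1$, she gets at least as many switches of difference at least $d$ as in the play above. So the chosen integers sum to some $S'\ge S\ge0$.

Once the switches are gone, the position is an integer plus stars. The integer is $S'$ plus the number of moves False has spent on integers. If it is positive, True wins. Otherwise $S'=S=0$, and all moves so far were on switches and stars. An even number of the chosen integers are odd, so the total number of switches and stars, played or not, has the parity of $s+k$. Hence True takes the last of them and wins.
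\end{proof}

\subsection{Depth Two}

\begin{theorem}[Depth two]
\bpas{} is in \cclass{P} on read-once CNF formulas and on read-once DNF formulas.
\end{theorem}

\begin{proof}
\emph{CNF.} A clause with $n\ge3$ unassigned literals has two of the same sign. Add $n$ free variables. The second player wins the result by pairing those two literals and pairing the other variables arbitrarily. Every reply is legal, because after it the special pair is either untouched or contains a true literal. So the clause equals $n\cdot*$. Theorem~\ref{thm:two} handles the remaining clauses together with these stars.

\emph{DNF.} By symmetry, assume that False would move last if all variables were assigned. On True's turn we can try each of her moves. So assume that False is to move and that the number of unassigned variables is odd. False wins if a term is ever satisfied, so assume that none is yet.

Call a live term \emph{good} if its weight is positive, and \emph{bad} otherwise. Let there be $g$ good terms, $\beta$ bad terms, and $N_{ab}$ terms of type $(a,b)$. We claim that True wins exactly when
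\begin{equation}\label{eq:dnf}
N_{01}=0,\qquad 2N_{10}+N_{11}\le2,\qquad g>\beta .
\end{equation}

Suppose one condition fails.
\begin{itemize}
\item If $N_{01}>0$, False satisfies a term at once.
\item If $2N_{10}+N_{11}\ge3$, False shortens terms of type $(1,1)$ until two terms have type $(1,0)$. He needs two moves only when $N_{11}\ge3$, so True cannot prevent this without satisfying a term. He then avoids those two variables, which parity always allows. True must eventually play one and satisfy its term.
\item If $g\le\beta$, False kills a good term while one exists. True's reply creates no good term and removes at most one bad term, so $g\le\beta$ persists and his kills are legal. When all terms are bad, he shortens one of negative weight. If there is none, all live terms have even size, and he plays a free variable. All terms stay bad, and he is never stuck.
\end{itemize}

Now suppose \eqref{eq:dnf} holds. We show that True can restore it after any move by False, so that she always has a reply. His move satisfies no term and leaves a good term. It creates a term of type $(1,0)$ only from one of type $(1,1)$, after which $N_{10}=1$ and $N_{11}\le1$.

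If a bad term remains, True kills one. She prefers the term that False just shortened, and next a term of type $(1,1)$. This restores \eqref{eq:dnf}.

Otherwise all live terms are good, $N_{10}\le1$, and an even number of variables is unassigned. True makes the first available move in the following list. Each one keeps all terms good and $N_{10}\le1$.
\begin{enumerate}
\item Play a free variable.
\item Kill a term of weight $1$ that has a negative literal. Its size is odd, so it is not the only live term.
\item Shorten a term of weight at least $2$ whose type is not $(2,0)$.
\item Shorten any term. Only types $(1,0)$ and $(2,0)$ are possible now, and parity forces $N_{10}=0$. \qedhere
\end{enumerate}
\end{proof}

\subsection{No Negations}

\begin{theorem}[No negations]
\bpas{} is in \cclass{P} on read-once formulas of any depth without negations.
\end{theorem}

\begin{proof}
True's moves are always legal, so she wins if she would assign the last variable. Otherwise False wins exactly when he can force the final value to be true in the game where every assignment of one's own value is allowed. That is a Boolean well-tempered game with False as maximizer, and the tables of Section~\ref{sec:seven} solve it.
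\end{proof}

\section{Hardness in 2CNF}

Burke also asked whether the three hard same-goal games remain hard on 3CNF, where variables may repeat \cite[Section 10.2]{Burke}. This has a short answer.

\begin{theorem}[2CNF]
\bpas, \ruleset{either-anywhere-same} and \ruleset{either-local-same} are \cclass{PSPACE}-complete on CNF formulas with at most two literals per clause, when variables may repeat.
\end{theorem}

\begin{proof}
The first two need only Burke's reductions. His formula for \ruleset{Snort} is already a 2CNF. In his formula for \ruleset{Proper 2-Coloring}, replace $(x\wedge\overline y)\vee(\overline x\wedge y)$ by $(x\vee y)\wedge(\overline x\vee\overline y)$. Each is blatantly false exactly when $x$ and $y$ have been assigned the same value.

For \ruleset{either-local-same}, take a \ruleset{QBF} instance with clauses $C_j$. After its variables, list a variable $c_j$ for each clause, owned by the universal player. End with a variable $w$ owned by the existential player. Insert unused variables to arrange the ownership. The new formula consists of the clauses $\overline\ell\vee\overline{c_j}$ for each $\ell\in C_j$, the clauses $\overline{c_j}\vee w$, and the clause $\overline w$.

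All assignments of the original variables are legal. Setting $c_j$ false is always legal, and setting it true is legal exactly when $C_j$ is false. The last move, on $w$, is possible exactly when every $c_j$ is false. So the existential player wins exactly when the quantified formula is true.
\end{proof}

\section{Conclusions}

On read-once formulas, seven of Burke's eight rulesets are in \cclass{P}, and \bpas{} is \cclass{PSPACE}-complete. Its hardness needs no shared variables: the blocks interact only through the players' choice of where to move next. Unless $\cclass{P}=\cclass{PSPACE}$, read-once hardness requires negations and depth at least three, and for conjunctions of blocks it requires blocks of at least three terms. Our construction meets both numerical bounds at once.

\section{Future Work}

\subsection{Open: Short Terms}

Our terms have polynomially many literals. Is the game still hard on read-once conjunctions of blocks if the terms have bounded length but a block may have any number of them?

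\subsection{Open: The Other Formulas of Depth Three}

Our hard formulas have an AND at the root. We have not determined the complexity of \bpas{} on read-once OR--AND--OR formulas.

\begin{thebibliography}{99}

\bibitem{WW} E. R. Berlekamp, J. H. Conway, and R. K. Guy. \emph{Winning Ways for your Mathematical Plays}, volume 1. A K Peters, 2001.

\bibitem{Burke} K. Burke. $2^3$ quantified Boolean formula games and their complexities. arXiv:1401.3687, 2014.

\bibitem{BH} K. Burke and R. A. Hearn. PSPACE-complete two-color placement games. arXiv:1602.06012, 2016.

\bibitem{Galliot} F. Galliot. 4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete. arXiv:2509.13819, 2025.

\bibitem{Johnson} W. Johnson. The combinatorial game theory of well-tempered scoring games. \emph{International Journal of Game Theory}, 43, 2014. Numbering as in arXiv:1112.3610.

\bibitem{Moews} D. Moews. \emph{On Some Combinatorial Games Connected with Go}. PhD thesis, University of California, Berkeley, 1993.

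\bibitem{Morris} F. L. Morris. Playing disjunctive sums is polynomial space complete. \emph{International Journal of Game Theory}, 10:195--205, 1981.

\bibitem{RW} M. L. Rahman and T. Watson. Complexity of unordered CNF games. \emph{ACM Transactions on Computation Theory}, 12(3), 2020.

\bibitem{Schaefer} T. J. Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem{Wolfe} D. Wolfe. Go endgames are PSPACE-hard. In \emph{More Games of No Chance}, MSRI Publications 42. Cambridge University Press, 2002.

\bibitem{Yedwab} L. J. Yedwab. \emph{On Playing Well in a Sum of Games}. Master's thesis, MIT, 1985.

\end{thebibliography}

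\end{document}
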